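\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\TPP}{\operatorname{TPP}}
\newcommand{\Power}{\operatorname{Power}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Hnull}{\mathcal H_0}
\newcommand{\Halt}{\mathcal H_1}
\newcommand{\Rhat}{\widehat{\mathcal R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short proofs of knockoff+ threshold failure under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

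\begin{document}

\maketitle

\begin{abstract}
The knockoff+ threshold estimates the number of false discoveries by counting large negative scores. Zhang (2026) showed how badly this can go when the scores are dependent. For equicorrelated Gaussian null scores, the false discovery rate (FDR) tends to one half. In other Gaussian models with arbitrarily small correlations, FDR and power can both be brought near one.

We give simpler, self-contained proofs of both theorems at full strength. For the first, one union bound over the observations reduces the difficult direction to an integral that vanishes by dominated convergence. No ordering of magnitudes, splitting of the cutoff range, or uniform law of large numbers is needed. For the second, an explicit model with independent equicorrelated blocks reduces the tail analysis to completing a square. This model has no negative correlations, so it also gives a stronger conclusion: near-total failure occurs under positive regression dependence on a subset (PRDS). We end with a short proof of Zhang's exchangeable, pairwise-uncorrelated counterexample.
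\end{abstract}

\begin{center}
\textit{Keywords}: False discovery rate, First-moment bound, Gaussian factor models, Knockoff+, PRDS.
\end{center}

\section{Introduction}

Suppose that each of many hypotheses receives a score, with large positive values counting as evidence against the null. We want a cutoff that keeps the false discovery rate (FDR) below a level $q$ \citep{bh}. The knockoff+ threshold takes the lowest cutoff at which large negative scores are rare enough relative to large positive ones. \citet{bc} proved that this works for knockoff statistics, whose null signs are conditionally independent and fair.

\citet{zhang} studied the same threshold for dependent scores that lack this property. Two Gaussian theorems are central to that paper. One finds the exact limiting FDR under equicorrelation, and the other shows that the worst-case FDR is one. The first must exclude every possible cutoff when the common factor is negative. The second must produce a passing cutoff for most factor values, although the null scores are symmetric about zero. The existing proofs handle each task by dividing it into regimes that need different estimates.

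This leads to the following question:
\begin{quote}
Can each of the two tasks be settled by a single calculation?
\end{quote}
Both can. The calculations are displays \eqref{eq:integral} and \eqref{eq:square} below. As in \citet{zhang}, the results concern the threshold applied to general scores, and they leave the guarantee for valid knockoff statistics untouched.

\subsection{A preview of the results}

Theorem~\ref{thm:half} is Zhang's Theorem~1: under fixed positive equicorrelation, the all-null FDR tends to $1/2$. To exclude rejections when the factor is negative, we count the positive scores at which the upper tail count exceeds the lower one. Any rejection requires such a score, and their expected number tends to zero.

Theorem~\ref{thm:one} is Zhang's Theorem~3, on FDR and power near one, with the added conclusion that all correlations are nonnegative. We use $K$ independent null blocks and choose their sizes so that each block dominates the tail counts at its own cutoff. One positive block factor then suffices, and this has probability $1-2^{-K}$.

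Theorem~\ref{thm:exch} is Zhang's Theorem~4, on exchangeable and uncorrelated scores. Together these are the three theorems that \citet{zhang} proves in an appendix. We do not revisit the finite-sample upper bounds, the rate calculation, or the calibration methods of that paper.

\subsection{Relationship with existing proofs}

The only earlier proofs of these theorems that we know are in Appendix~B of \citet{zhang}. For a negative common factor, that argument conditions on the ordered magnitudes and computes the conditional sign probabilities. Above an auxiliary level $T$, it uses binomial domination and a Chernoff bound for every prefix. Below $T$, it uses the Glivenko--Cantelli theorem, and finally it sends $T$ to infinity. Of these tools we keep only a union bound and the exponential Markov inequality \citep{chernoff}. The easy case of a positive factor is Zhang's argument, unchanged.

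For FDR and power near one, Zhang uses one factor and two null blocks with opposing loadings. The proof restricts the factor to a compact set and obtains separate uniform tail estimates for its two signs. It then selects two cutoffs, two proportions, and a signal strength in sequence. We borrow the idea that unequal residual variances separate the tails of different blocks. In our model, the cutoffs, proportions, and signal strength are explicit functions of one parameter. There is one case, and no estimate needs to be uniform. For the exchangeable example our change is smaller: we keep Zhang's two-level pattern and fix the number of scores at each level.

Conditioning on a factor before taking limits is standard in FDR theory \citep{fdr}. \citet{dobriban} combines it with Fatou's lemma to obtain a counterexample for the Benjamini--Hochberg procedure. For the same procedure, \citet{lei} matches the proportions of nonnull scores to Gaussian tail probabilities and lets the dimension grow before a design parameter tends to its limit. Our limits are taken in the same order. Placing a fixed number of scores at random positions to obtain exchangeability is a familiar device, used for Selective SeqStep+ by \citet[Theorem~4]{lc}.

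\section{The thresholds and two elementary facts}
\label{sec:threshold}

Fix $q\in(0,1)$. Given scores $W_1,\ldots,W_m$ and a cutoff $t>0$, put
\[
 N_+(t)=\#\{i:W_i\ge t\},
 \qquad
 N_-(t)=\#\{i:W_i\le-t\}.
\]
Say that $t$ \emph{passes} if
\[
 1+N_-(t)\le qN_+(t).
\]
Since $q<1$, this is the usual condition $\{1+N_-(t)\}/\{N_+(t)\vee1\}\le q$. The knockoff+ threshold $\widehat t$ is the least nonzero magnitude $|W_i|$ that passes, or $\infty$ if none does. The rejection set is $\Rhat=\{i:W_i\ge\widehat t\}$.

With $\Hnull$ and $\Halt$ denoting the null and nonnull indices, the false discovery and true positive proportions are
\[
 \FDP=\frac{|\Rhat\cap\Hnull|}{|\Rhat|\vee1},
 \qquad
 \TPP=\frac{|\Rhat\cap\Halt|}{|\Halt|\vee1}.
\]
Their expectations are $\FDR$ and $\Power$, and a subscript $m$ records the dimension. When all hypotheses are null, $\FDR=\Prb(\Rhat\ne\varnothing)$.

The mirror threshold is the same rule for $p$-values. It uses the counts $\#\{i:P_i\le u\}$ and $\#\{i:P_i\ge1-u\}$ in place of $N_+$ and $N_-$, takes the largest passing $u$ among the values $\min(P_i,1-P_i)$, and rejects when $P_i\le u$. Suppose $P_i=1-F(W_i)$, where $F$ is a continuous, strictly increasing distribution function symmetric about zero. The substitution $u=1-F(t)$ matches the counts and the candidate cutoffs. The two rules therefore agree whenever no score is zero, which holds almost surely in all our models.

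The first fact gives a sufficient and a necessary condition for rejection.

\begin{lemma}[Witnesses for a rejection]
\label{lem:witness}
\leavevmode
\begin{enumerate}
 \item[(a)] If some $t>0$ passes, then $\Rhat$ contains the nonempty set $\{i:W_i\ge t\}$.
 \item[(b)] If $\Rhat\ne\varnothing$, then some score $W_i>0$ satisfies $N_+(W_i)>N_-(W_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), passing forces $N_+(t)\ge1$. Raising $t$ to the least magnitude that is at least $t$ changes neither tail set and gives a passing candidate. For (b), the smallest rejected score $W_i$ has $N_+(W_i)=N_+(\widehat t)>N_-(\widehat t)\ge N_-(W_i)$.
\end{proof}

The second fact is the standard normal tail estimate. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Since $1-\Phi(x)\sim\phi(x)/x$ as $x\to\infty$, a variable $X\sim N(\theta,v)$ with fixed $\theta$ and $v>0$ satisfies
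\begin{equation}
 \log\Prb(\pm X\ge t)=-\frac{t^2}{2v}\pm\frac{\theta t}{v}+O(\log t),
 \qquad t\to\infty.
 \label{eq:tail}
\end{equation}

\section{The limit under fixed Gaussian correlation}
\label{sec:half}

For independent standard normal variables $Z_0,Z_1,\ldots$, consider the null scores
\begin{equation}
 W_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i,
 \qquad i=1,\ldots,m.
 \label{eq:equicorr}
\end{equation}
In high dimension, the sign of $Z_0$ decides whether anything is rejected.

\begin{theorem}[The equicorrelation limit; Zhang's Theorem 1]
\label{thm:half}
Let $q,\rho\in(0,1)$. In the all-null model \eqref{eq:equicorr}, for every $z\ne0$,
\[
 \lim_{m\to\infty}\Prb(\Rhat\ne\varnothing\mid Z_0=z)=\ind\{z>0\}.
\]
Hence $\FDR_m\to1/2$, and for $q<1/2$ the FDR eventually exceeds $q$.
\end{theorem}

\noindent\emph{Proof idea.}
Let $z<0$, and consider a positive score above which we expect $x$ other scores. We show that it satisfies the condition in Lemma~\ref{lem:witness}(b) with probability at most $e^{-xh}$, where $h$ measures the imbalance between the two tails at that score. For fixed $x$, the score moves outward as $m$ grows, and $h$ diverges. It remains to integrate over $x$.

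\begin{proof}
Write $\Prb_z$ and $\E_z$ for probability and expectation given $Z_0=z$. Under $\Prb_z$, the scores are independent $N(\sqrt\rho\,z,1-\rho)$ variables. Put
\[
 a(t)=\Prb_z(W_1\ge t),
 \qquad
 b(t)=\Prb_z(W_1\le-t).
\]

If $z>0$, then $b(t)/a(t)\to0$ by \eqref{eq:tail}, so $b(t)<qa(t)$ for some $t>0$. By the law of large numbers, this $t$ passes with probability tending to one, and Lemma~\ref{lem:witness}(a) gives a rejection.

If $z<0$, then $b>a>0$ on $[0,\infty)$, and $b(t)/a(t)\to\infty$ by \eqref{eq:tail}. The function
\[
 h=\bigl(\sqrt{b/a}-1\bigr)^2
\]
is thus continuous and positive on $[0,\infty)$ and tends to infinity. In particular, $h\ge c$ for some $c>0$.

Let $n=m-1\ge1$. Given $W_1=t>0$, we have $N_+(t)-N_-(t)=1+S$, where $S$ is a sum of $n$ independent variables equal to $1$, $-1$, and $0$ with probabilities $a$, $b$, and $1-a-b$, all evaluated at $t$. So $N_+(t)>N_-(t)$ means $S\ge0$. Since $b/a>1$, Markov's inequality gives
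\[
 \Prb_z(S\ge0)\le\E_z\bigl\{(b/a)^{S/2}\bigr\}
 =\bigl(1-a-b+2\sqrt{ab}\bigr)^n=(1-ah)^n\le e^{-nah}.
\]
The density of $W_1$ is $-a'$. Lemma~\ref{lem:witness}(b), a union bound over the $m$ scores, and the substitution $x=na(t)$ now give
\begin{equation}
 \Prb_z(\Rhat\ne\varnothing)
 \le m\int_0^\infty e^{-na(t)h(t)}\{-a'(t)\}\,dt
 =\frac mn\int_0^{na(0)}e^{-x\,h(a^{-1}(x/n))}\,dx.
 \label{eq:integral}
\end{equation}
The last integrand is at most $e^{-cx}$. It tends to zero for each $x>0$, because $a^{-1}(x/n)\to\infty$. By dominated convergence, the bound tends to zero.

Averaging over $Z_0$ and using bounded convergence gives $\FDR_m\to\Prb(Z_0>0)=1/2$.
\end{proof}

\begin{remark}[What the bound uses]
The bound \eqref{eq:integral} does not involve $q$, so it excludes rejections at all levels $q<1$ simultaneously. Normality is also inessential. The same argument applies to independent scores with any common continuous positive density for which $b>a$ on $[0,\infty)$ and $b/a\to\infty$.
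\end{remark}

\section{FDR near one with a common null distribution}
\label{sec:one}

A single equicorrelated block defeats the threshold when its factor is positive. With several independent blocks, we can arrange that any one positive factor is enough.

\begin{theorem}[Gaussian near-total failure; Zhang's Theorem 3, strengthened]
\label{thm:one}
Let $q,\bar\rho\in(0,1)$ and $\eta>0$. For some $\mu>0$ and $\gamma\in(0,1)$, there is a sequence of Gaussian score vectors, indexed by the dimension $m$, such that:
\begin{enumerate}
 \item the null scores are $N(0,1)$, the nonnull scores are $N(\mu,1)$, and $|\Halt|/m\to\gamma$;
 \item the covariance matrices are positive definite, with $0\le\operatorname{Corr}(W_i,W_j)<\bar\rho$ for $i\ne j$;
 \item $\liminf_{m\to\infty}\FDR_m>1-\eta$ and $\liminf_{m\to\infty}\Power_m>1-\eta$.
\end{enumerate}
The $p$-values $P_i=1-\Phi(W_i)$ are uniform for nulls and stochastically smaller than uniform for nonnulls. The mirror threshold applied to them rejects the same hypotheses.
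\end{theorem}

\noindent\emph{Proof idea.}
Give a block with residual variance $v$ a size proportional to $e^{-L^2v/2}$, where $L$ is large. To leading exponential order, its contribution to either tail count at $t$ is
\[
 \exp\left\{-\frac{L^2v}{2}-\frac{t^2}{2v}\right\}
 =e^{-Lt}\exp\left\{-\frac{(t-Lv)^2}{2v}\right\}.
\]
The factor $e^{-Lt}$ is the same for all blocks. At $t=Lv$, this block therefore dominates every block with a different residual variance, and its own factor decides which tail is larger.

\begin{proof}
\emph{The model.}
Choose $K\ge1$ with $2^{-K}<\eta$ and any distinct $\rho_1,\ldots,\rho_K\in(0,\bar\rho)$. Put $v_j=1-\rho_j$. For a positive integer $L$, define
\[
 w_0=e^{-L^2},
 \qquad
 w_j=e^{-L^2v_j/2}\quad(1\le j\le K),
 \qquad
 w=w_0+\cdots+w_K.
\]
Partition $\{1,\ldots,m\}$ into deterministic blocks $B_0,\ldots,B_K$ with $|B_j|/m\to w_j/w$, and let $\Halt=B_0$. With independent standard normal variables $Z_1,\ldots,Z_K,\varepsilon_1,\varepsilon_2,\ldots$, set
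\begin{equation}
 W_i=
 \begin{cases}
  L+\varepsilon_i,&i\in B_0,\\
  \sqrt{\rho_j}\,Z_j+\sqrt{v_j}\,\varepsilon_i,&i\in B_j,\ 1\le j\le K.
 \end{cases}
 \label{eq:blocks}
\end{equation}
Property~1 holds with $\mu=L$ and $\gamma=w_0/w$. Every correlation between distinct scores is zero or some $\rho_j$, and the independent residuals make the covariance positive definite. This gives property~2. The claims about $p$-values follow from the margins and Section~\ref{sec:threshold}. We show that property~3 holds for all large $L$.

\emph{The tail calculation.}
Condition on $Z=(Z_1,\ldots,Z_K)=z$, where $z_k>0$ for some $k$, and take $t=Lv_k$. For $1\le j\le K$, let $p_j^\pm$ be the conditional probability that $\pm W_i\ge t$ for a score in $B_j$. By \eqref{eq:tail}, as $L\to\infty$ with $z$ fixed,
\begin{equation}
 \log\bigl(e^{Lt}w_jp_j^\pm\bigr)
 =-\frac{(v_j-v_k)^2}{2v_j}\,L^2
  \pm\frac{\sqrt{\rho_j}\,z_jv_k}{v_j}\,L+O(\log L).
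 \label{eq:square}
\end{equation}
The right side tends to $+\infty$ for $j=k$ with the plus sign, and to $-\infty$ in every other case. Also $e^{Lt}w_0=e^{-\rho_kL^2}\to0$. Therefore
\[
 \delta_L:=\frac{w_0+\sum_{j=1}^Kw_jp_j^-}{w_kp_k^+}\longrightarrow0.
\]

\emph{The limits.}
Fix $L$ with $\delta_L<q$, and put
\[
 V=\#\{i\in B_k:W_i\ge t\},
 \qquad
 U=|B_0|+\#\{i\in\Hnull:W_i\le-t\}.
\]
As $m\to\infty$, the law of large numbers in each block gives $(1+U)/V\to\delta_L$ in conditional probability. Since $N_+(t)\ge V$ and $N_-(t)\le U$, the cutoff $t$ passes with probability tending to one. When it does, Lemma~\ref{lem:witness}(a) shows that all scores at least $t$ are rejected. There are then at least $V$ false discoveries and at most $U$ true ones, so $\FDP\ge V/(V+U)$. Moreover, the fraction of nonnull scores that reach $t$ converges in probability to $\Phi(L-t)=\Phi(\rho_kL)$. Thus
\[
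 \liminf_{m\to\infty}\E(\FDP\mid Z=z)\ge\frac1{1+\delta_L},
 \qquad
 \liminf_{m\to\infty}\E(\TPP\mid Z=z)\ge\Phi(\rho_kL).
\]
For each $z$ with a positive coordinate, these bounds hold for all large $L$ and tend to one. The law of $Z$ depends on neither $m$ nor $L$. Fatou's lemma, applied in $m$ and then in $L$, gives
\[
 \liminf_{L\to\infty}\,\liminf_{m\to\infty}\FDR_m
 \ge\Prb\Bigl(\max_kZ_k>0\Bigr)=1-2^{-K}>1-\eta,
\]
and likewise for $\Power_m$. Every sufficiently large $L$ therefore satisfies property~3.
\end{proof}

\begin{remark}[Dimension]
The nonnull fraction satisfies $\gamma\le e^{-L^2/2}$, so the construction may need a very large $m$. Zhang's construction has the same limitation. Neither proof asserts near-total failure at moderate dimension.
\end{remark}

The absence of negative correlations has a further consequence. Recall that a vector $P$ of $p$-values is PRDS if $\Prb(P\in D\mid P_i=u)$ is nondecreasing in $u$ whenever $i$ is null and $D$ is a measurable increasing set.

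\begin{corollary}[Near-total failure under PRDS]
\label{cor:prds}
For all $q\in(0,1)$ and $\eta>0$, there are PRDS one-sided Gaussian $p$-values, with uniform null margins, on which the mirror threshold has FDR and power above $1-\eta$. On the same $p$-values, the Benjamini--Hochberg procedure at level $q$ has FDR at most $q$.
\end{corollary}

\begin{proof}
Take a large $m$ in Theorem~\ref{thm:one}. \citet[Section~3.1 and Theorem~1.2]{by} show that the one-sided $p$-values of a nondegenerate Gaussian vector with nonnegative correlations are PRDS, and that the Benjamini--Hochberg procedure then has FDR at most $q|\Hnull|/m$.
\end{proof}

If we give up joint normality, all correlations can be made zero. It is enough to find one deterministic vector such that both it and its negative lead to rejection, and then to randomize it.

\begin{theorem}[Uncorrelated exchangeable scores; Zhang's Theorem 4]
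\label{thm:exch}
Let $q\in(0,1)$ and $\eta>0$. For some $m$, there is an exchangeable all-null score vector with $\FDR>1-\eta$ that has a positive density on $\mathbb R^m$, pairwise uncorrelated coordinates, and a common continuous marginal distribution function $F$ symmetric about zero. The $p$-values $P_i=1-F(W_i)$ are uniform and exchangeable, have a positive density on $(0,1)^m$, and give the same FDR under the mirror threshold.
\end{theorem}

\begin{proof}
Take integers $k\ge1/q$ and $n\ge(1+k)/q$, and let $m=k+n$. Let $x\in\mathbb R^m$ have $k$ entries equal to $\alpha$ and $n$ entries equal to $-1$. Then
\[
 \sum_{i\ne j}x_ix_j=k(k-1)\alpha^2-2kn\alpha+n(n-1).
\]
This quadratic has a positive leading coefficient and equals $-n^2/k-n<0$ at $\alpha=n/k$. Choose $\alpha>n/k>1$ to make it zero.

Let $X$ be a uniform random permutation of $x$, let $\xi$ be a fair sign, and let $\varepsilon\sim N(0,I_m)$, all independent. For $\sigma>0$, put $W=\xi X+\sigma\varepsilon$. This vector is exchangeable, is symmetric about zero, and has a smooth positive density. Its off-diagonal covariances equal $\sum_{i\ne j}x_ix_j/\{m(m-1)\}=0$.

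Suppose $2\sigma\max_i|\varepsilon_i|<\min(1,\alpha-1)$, which has probability above $1-\eta$ for small $\sigma$. If $\xi=1$, the cutoff $(1+\alpha)/2$ has $(N_+,N_-)=(k,0)$. If $\xi=-1$, the cutoff $1/2$ has $(N_+,N_-)=(n,k)$. Both pass, so $\FDR>1-\eta$ by Lemma~\ref{lem:witness}(a).

Finally, applying $1-F$ to each coordinate is a diffeomorphism from $\mathbb R^m$ onto $(0,1)^m$. It makes the margins uniform and preserves exchangeability and positivity of the density. The rejection sets agree by Section~\ref{sec:threshold}.
\end{proof}

\section{Consequences and discussion}

Neither Gaussian proof needs to locate the selected threshold. A rejection is excluded by testing each positive observation as a cutoff, and it is forced by exhibiting one cutoff that passes. The first calculation treats the bulk and the extreme tail together. The second treats all blocks by the same formula.

The block model also clarifies the role of negative correlation. When the nulls load nonnegatively on a single Gaussian factor, and their residuals are conditionally independent of the nonnull scores, \citet[Theorem~2]{zhang} bounds the FDR by $(1+q)/2$. Zhang exceeds this bound by using loadings of opposite signs. In \eqref{eq:blocks}, every loading is nonnegative and the FDR still approaches one. The bound thus relies on having only one factor, and PRDS alone gives no uniform FDR bound below one at any nominal level.

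\end{document}
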